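\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Bit per Episode: The Communication Complexity of\\ Cooperative Learning with Local Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized cooperative multi-agent reinforcement learning, agents that keep their local states private typically exchange a reward or a TD error for every sample they collect. We prove that this burden is unavoidable. Consider $N\geq1/\eps$ agents that choose among $2^d$ stochastic decision rules and seek a policy that no change of a single rule improves by more than $\eps$. Flooding one bit per episode finds such a policy with $\tilde O(d/\eps^3)$ episodes and bits, under arbitrary coupling, delays and packet dropouts. Our main theorem shows that every protocol needs $\tilde\Omega(d/\eps^3)$ bits unless it uses far more episodes. For tabular rules with $d\leq\eps^{-2}$ local states, the bound persists up to $\tilde\Theta(d^2/\eps^3)$ episodes. For general rules, it persists for every polynomial number of episodes. When one node observes the team reward, the tabular threshold is exact up to logarithms: beyond it, $\tilde O(d/\eps)$ bits suffice. In that setting we also determine the cost for general rules and every team size, which is $\tilde\Theta(\min\{N,1/\eps\}\,d/\eps^2)$ bits. The proof shows that an agent with too little communication learns no better than a black-box policy search.
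\end{abstract}

\section{Introduction}
Cooperative multi-agent reinforcement learning (MARL) studies teams of agents that share an environment and maximize the average of their private rewards. When training is decentralized, the agent that takes an action and the agent that is rewarded for it may be different. They must then communicate, and the amount of communication often decides whether training is feasible.

If the global state and action are observable, a rewarded agent can process a large batch of samples and transmit a short summary. With local observations, no agent holds a complete sample. One knows the state and the action, another knows the reward, and the quantity of interest is their correlation. Figura, Lin, Liu and Gupta \cite{figura} address this setting by delivering every temporal difference (TD) error to every agent. On general graphs, their packets contain $KN$ real numbers, where $K$ is the latency and $N$ is the number of agents. They describe this burden as the price of their weak assumptions, and they leave the balance between observability and scalability as a fundamental challenge. We ask how much communication local observability really requires, over all learning algorithms.

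\subsection{Related work}
Consensus-based actor-critic methods assume a globally observed state \cite{zhang}, and batching reduces their communication well below their sample complexity \cite{chen}. Localized methods rely on a decay of influence along the graph \cite{qu}. A common reward signal suffices for policy gradients with local observations \cite{peshkin}. Coordinate ascent finds an $\eps$-Nash equilibrium of a Markov potential game with order $\eps^{-3}$ samples per agent \cite{song}. Xiong and Singh \cite{xiong} obtain order $\eps^{-3/4}$ communication rounds under a gap assumption, but their rounds carry entire data sets. These results are upper bounds.

Communication lower bounds in reinforcement learning mostly concern agents that each hold complete samples, as in federated Q-learning \cite{salgia} and distributed linear bandits \cite{amani}. There, the required communication hardly depends on the accuracy. Hanna, Yang and Fragouli \cite{hanna} separate the observer of the contexts from the learner and give compression schemes for linear bandits.

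The closest lower bound is due to Hadar, Liu, Polyanskiy and Shayevitz \cite{hadar}, who build on \cite{lcv}. They show that two parties with correlated i.i.d.\ data need order $\eps^{-2}$ bits to estimate the correlation. Their inequality is our main external tool, but it does not directly apply to learning agents. These agents control their data, so they can hold a policy fixed and average the rewards, and they can pass information through the environment. Both possibilities do save communication (Theorem~\ref{thm:extension}), so a lower bound has to quantify them. We know of no earlier lower bound for cooperative learning with local observations that does so.

\begin{table}[t]
\centering
\caption{Bits needed for $\eps$-local optimality when $N\geq1/\eps$ and one node observes the team reward. Logarithmic factors are suppressed. The tabular rows assume $d\leq\eps^{-2}$.}
\label{table:results}
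\begin{tabular}{@{}cccc@{}}
\toprule
State observability & Decision rules & Episodes & Bits\\
\midrule
global & any & $d/\eps^3$ & $O(d/\eps)$\\
local & tabular & from $d/\eps^3$ to $d^2/\eps^3$ & $\Theta(d/\eps^3)$\\
local & tabular & above $d^2/\eps^3$ & $O(d/\eps)$\\
local & worst case & from $d/\eps^3$ to any polynomial & $\Theta(d/\eps^3)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}
Our main result, Theorem~\ref{thm:lower}, is a lower bound on the communication needed to learn a locally optimal team policy. It allows arbitrary interaction, exploration and computation, and a coordinator that sees the team reward. Simple algorithms attain it up to logarithmic factors, which gives Table~\ref{table:results}. Three conclusions follow for large teams.
\begin{enumerate}
\item The number of bits must be about as large as the optimal number of episodes. Local observability raises the communication by a factor of at least $\tilde\Omega(\eps^{-2})$.
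\item Episodes cannot be traded gradually for bits. For tabular rules, additional episodes save essentially nothing until there are enough of them for black-box search.
\item At the optimal training time, packets of $\tilde\Theta(K)$ bits are necessary and sufficient on unreliable networks. The factor $N$ in the burden $KN$ can be removed, while the factor $K$ cannot.
\end{enumerate}

\section{Background}
This section defines the environment, the objective and the measure of communication.

\subsection{Jointly Observable Multi-agent Markov Decision Process}
We use an episodic version of the model of \cite{figura}. Agent $i\in\{1,\dots,N\}$ has finite sets $\mathcal S^i$ and $\mathcal A^i$ of local states and actions. The global state is the tuple of local states. An episode has $H$ steps. The initial distribution, the transitions and the reward distributions are unknown and may couple the agents arbitrarily.

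Agent $i$ observes only its own states $s^i_h$, actions $a^i_h$ and rewards $r^i_h$. Its return $R^i=\sum_hr^i_h$ lies in $[0,1]$, and $\bar R=\frac1N\sum_iR^i$ is the team-average return. A policy $\pi$ consists of one decision rule $\pi^i_h(a^i\vert s^i)$ for each agent and step. The rules are compared with known classes $\Pi^i_h$.

\begin{assumption}\label{as:policy}
Every class satisfies $|\Pi^i_h|\leq2^d$, and every $f\in\Pi^i_h$ satisfies $f(a\vert s)\geq p>0$ for all $a$ and $s$.
\end{assumption}

A positive lower bound on action probabilities also follows from the assumptions of \cite{figura}. We will use two examples with actions $\pm1$ and $p=1/4$.
\begin{itemize}
\item The \emph{tabular class} has $d$ local states and contains all rules with probabilities in $\{1/4,3/4\}$.
\item The \emph{parity class} has local states $x\in\{0,1\}^d$. For each $v\in\{0,1\}^d$, it contains the rule that plays $\chi_v(x)=(-1)^{v\cdot x}$ with probability $3/4$.
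\end{itemize}

\begin{assumption}\label{as:network}
The communication graph is directed and time-varying, with delays and dropouts. Information that every agent forwards at every step reaches all agents within $K$ steps. The agents share a clock and a random seed. Packets carry time stamps, which we do not count.
\end{assumption}

\subsection{Objective}
Let $J(\pi)=\E_\pi[\bar R]$. Let $\Delta^i_h(f;\pi)$ be the change in $J$ when the rule $\pi^i_h$ is replaced by $f$. A policy is \emph{$\eps$-locally optimal}, for $\eps\in(0,1)$, if
\[
\Delta^i_h(f;\pi)\leq\eps\qquad\text{for all }i,\ h\text{ and }f\in\Pi^i_h.
\]
This is person-by-person optimality \cite{radner}. Since $J$ is affine in each rule, the case $\eps=0$ is first-order stationarity of $J$ over the convex hulls of the classes.

To obtain bounds that do not depend on a particular graph, we replace the network by an arbitrary device, called the hub.

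\begin{definition}\label{def:protocol}
A \emph{$(T,C)$-protocol} consists of at most $T\geq1$ episodes and at most $C$ communication slots between episodes. In a slot, every agent sends one bit to the hub, and the hub returns one bit to every agent. Different agents may receive different bits. Whether a slot, an episode or termination comes next is determined by the seed and the bits exchanged so far on any one link. Otherwise, the agents and the hub behave as arbitrary randomized functions of their own histories. At the end, every agent outputs its rules, which need not belong to the classes. The hub is \emph{informed} if it also observes $\bar R$ after every episode.
\end{definition}

Thus $C$ bounds the bits that each agent sends and receives. One slot can broadcast a bit or compute any Boolean function of one bit per agent, so a lower bound on $C$ also bounds the total number of broadcast bits. TD error aggregation at finite precision is a protocol of this kind. Unlimited $C$ corresponds to centralized training with decentralized execution.

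\section{Methodology}
This section presents the algorithms that attain the lower bound. The first needs only Assumptions~\ref{as:policy} and \ref{as:network}. Its extensions use an informed hub.

\subsection{Decentralized policy improvement with one-bit aggregation}
One-step TD errors of local critics are not enough for our objective, because the bias noted in \cite{figura} can erase the whole gradient. In their continuing setting, let $s^1_{t+1}=a^1_t\in\{0,1\}$, let agent~2 have a single state and action, and let $r^1=0$ and $r^2_{t+1}=s^1_t$. The critic of agent~1 converges to zero. The aggregated TD error is then a function of the current state alone, so the mean actor update vanishes at every policy. We therefore aggregate returns, which are sums of undiscounted TD errors over an episode up to a baseline.

After episode $e$, the seed selects a uniformly random agent $j$, which draws a bit $\beta_e\in\{0,1\}$ with mean $R^j$. From $n$ episodes under a fixed policy, agent $i$ computes
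\begin{equation}\label{eq:estimate}
\hat\Delta^i_h(f)=\frac1n\sum_{e=1}^n\beta_e\left(\frac{f(a^i_{e,h}\vert s^i_{e,h})}{\pi^i_h(a^i_{e,h}\vert s^i_{e,h})}-1\right).
\end{equation}
The same bits serve all agents and steps. We set
\[
\bar d=d+\ln(60NH/\eps),\qquad n=\lceil40\bar d/(p\eps^2)\rceil.
\]
Algorithm~\ref{alg:main} combines this importance-weighted estimate with coordinate ascent. Its ingredients are standard \cite{peshkin,song}.

\begin{algorithm}[h]
\caption{Decentralized policy improvement with one-bit aggregation}\label{alg:main}
\textbf{Initialize} $\pi^i_h\in\Pi^i_h$ for all $i$ and $h$\\
\For{at most $3/\eps$ rounds}{
\textbf{Play} $n$ episodes under $\pi$ and \textbf{flood} the bit $\beta_e$ after each one\\
\textbf{Compute} \eqref{eq:estimate} at every agent $i$, for all $h$ and $f\in\Pi^i_h$\\
\textbf{Flood} the largest index $i$ for which some $\hat\Delta^i_h(f)\geq3\eps/4$\\
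\textbf{Return} $\pi$ if there is no such index\\
\textbf{Update} $\pi^i_h\leftarrow f$ at that agent, for one such pair $(h,f)$
}
\end{algorithm}

\begin{lemma}\label{lem:flood}
Under Assumption~\ref{as:network}, a round can be executed in $nH+2K$ steps with packets of $\lceil K/H\rceil+\lceil\log_2(N+1)\rceil$ bits. Given episode $e$, the bit $\beta_e$ has mean $\bar R$.
\end{lemma}
\begin{proof}
Each agent keeps a one-bit register for every episode that ended in the last $K$ steps. The selected agent initializes it to $\beta_e$, and the others to zero. All agents forward their registers at every step and take the maximum with the values they receive. After $K$ steps, everyone holds $\beta_e$. The largest index is found in the same way, with zero standing for no index. The last claim holds because $j$ is uniform.
\end{proof}

\subsection{Extensions for an informed hub}\label{sec:extension}
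If the hub can estimate the gains itself, it only needs to announce one update per round. This is immediate when it observes all states and actions. With local observations, there are two ways to pay for it with episodes.

In the first, each agent uses the seed to draw an action for \emph{every} local state. The hub knows these tables without knowing which entries were used, and it correlates them with the return. This is black-box exploration in the sense of \cite{vemula}; see \cite{hanna} for a related way to avoid sending contexts.

In the second, an agent that has once improved the team return transmits its observations by switching between its old and new rules. Communication through rewards is familiar from multiplayer bandits \cite{boursier}. Here an agent must first learn how to influence the reward, so the bits $\beta_e$ are needed only for its first update. Appendix~\ref{app:extension} gives the details.

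\section{Complexity analysis}
We first state the guarantees of the algorithms and then the lower bound. The proofs are in Appendices~\ref{app:proofs} and \ref{app:extension}. In the discussion, $p$ is a constant, and a tilde hides logarithmic factors in $N$, $H$, $d$, $T$ and $1/\eps$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:policy} and \ref{as:network}, Algorithm~\ref{alg:main} returns an $\eps$-locally optimal policy with probability at least $9/10$. It is a $(T,C)$-protocol with $T,C=O(\bar d/(p\eps^3))$, and it does not need an informed hub.
\end{theorem}

\begin{theorem}\label{thm:extension}
Under Assumption~\ref{as:policy} and with an informed hub, an $\eps$-locally optimal policy can be found with probability at least $2/3$ at each of the following costs.
\begin{enumerate}
\item[(a)] If the hub also observes all states and actions, $T=O(\bar d/(p\eps^3))$ and $C=O(\bar d/\eps)$.
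\item[(b)] If $|\mathcal S^i|\leq S$ for all $i$, then $T=O(S\bar d/(p\eps^3))$ and $C=O(\bar d/\eps)$.
\item[(c)] In general, $C=O(\min\{N,1/\eps\}\,\bar d/(p\eps^2))$, with $T$ polynomial in $N$, $H$, $d$, $1/p$, $1/\eps$ and $\max_i\log|\mathcal S^i\times\mathcal A^i|$.
\end{enumerate}
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $N\geq2$, $H=1$, $\eps\leq c$ and $d\geq c^{-1}\ln(1/\eps)$. Suppose that a $(T,C)$-protocol with an informed hub returns an $\eps$-locally optimal policy with probability at least $2/3$ in every environment. Define
\[
L=\frac{d}{\eps^2}\cdot\max\left\{1,\ \frac{\min\{N,1/\eps\}}{\ln(T/\eps)}\right\}.
\]
\begin{enumerate}
\item[(a)] For the tabular class, $T\geq cL$. Moreover,
\[
C\geq cL\qquad\text{or}\qquad T\geq cL\cdot\min\{d,\eps^{-2}\}.
\]
\item[(b)] For the parity class, $C\geq cL$ or $T>2^{d/4}$.
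\end{enumerate}
\end{theorem}

The theorem extends to every $H$ by appending steps without rewards.

For $N\geq1/\eps$ we have $L=\tilde\Theta(d/\eps^3)$, so Algorithm~\ref{alg:main} is optimal in episodes and in bits at once. This range includes $\eps=1/N$, the weight of one agent in the team average, where the cost is $\tilde\Theta(dN^3)$ bits. For $d\leq\eps^{-2}$, part (a) and Theorem~\ref{thm:extension}(b) place the tabular threshold at $\tilde\Theta(d^2/\eps^3)$ episodes.

Part (b) covers any given polynomial budget once $d$ is a large enough multiple of $\ln(N/\eps)$. Together with Theorem~\ref{thm:extension}(c), it shows that with an informed hub and polynomially many episodes the worst-case cost is
\[
\tilde\Theta\big(\min\{N,1/\eps\}\,d/\eps^2\big)\text{ bits for every }N\geq2.
\]
Theorem~\ref{thm:extension}(a) shows that this cost is caused by local observability.

Finally, consider a star whose links deliver one $B$-bit packet in each direction every $\Theta(K)$ steps. For $H=1$, a run of $T\geq K$ steps is a protocol with $C=O(BT/K)$. Let $N\geq1/\eps$ and $K\leq d/\eps^2$, with $d$ as in the previous paragraph. By part (b), training in $\tilde O(d/\eps^3)$ steps requires $B=\tilde\Omega(K)$. Lemma~\ref{lem:flood} attains this on every network with latency $K$.

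The proof of Theorem~\ref{thm:lower} has two steps. First, we split the influence of an agent on the reward into its mean, which depends only on the rule being played, and a fluctuation, which depends on the local state. We simulate the fluctuation exactly with an i.i.d.\ correlated source and the mean with a weak explicit signal. Removing the correlation leaves a black-box search, whose success probability is exponentially small in $d$. By the inequality of \cite{hadar}, raising this probability to a constant takes order $d/\eps^2$ bits. Second, we arrange the agents in blocks, each of which has no influence until the preceding blocks have learned. The cost is then paid once per block. This arrangement is in the spirit of the chain constructions of nonconvex optimization \cite{arjevani}.

\section{Conclusion and future work}
We have determined, up to logarithmic factors, the communication that a large team needs to learn a locally optimal policy from local observations. Sending a message for every sample, as TD error aggregation does, is essentially unavoidable, but the message can be a single bit.

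Several cases remain open. For $N\ll1/\eps$, our matching upper bound needs an informed hub and additional episodes, and it reveals local trajectories to the hub. For tabular rules with $d>\eps^{-2}$, the threshold is not located exactly. We have not shown that the dependence on $p$ is optimal, and we have not treated stationary policies in continuing tasks or the cost of computation.

\appendix

\section{Information inequalities}
We use two published results. Information is measured in nats, and a \emph{sign} is a random variable with values $\pm1$.

\begin{theorem}[{\cite[Eq.~(10), from Theorems 4 and 5]{hadar}}]\label{thm:hlps}
Let $(X_t,Y_t)$ be finitely many i.i.d.\ pairs of uniform signs with $\E[X_tY_t]=r$. One party holds $X=(X_t)$ and another holds $Y=(Y_t)$. They run an interactive protocol with private randomness and transcript $W$. If $P^r$ denotes the resulting law, then
\[
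\mathrm{KL}(P^r_W\Vert P^0_W)\leq\mathrm{KL}(P^r_{XW}\Vert P^0_{XW})\leq r^2\,I_{P^r}(W;X,Y).
\]
\end{theorem}

\begin{theorem}[\cite{bl}]\label{thm:bl}
If the density of $u\in\mathbb R^d$ is the product of $e^{-\Vert u\Vert_2^2/2}$ and a log-concave function, then $\mathrm{Var}(w^Tu)\leq\Vert w\Vert_2^2$ for every $w\in\mathbb R^d$.
\end{theorem}

We also use a standard consequence of data processing. For every event $E$,
\begin{equation}\label{eq:dpi}
P(E)\ln\frac1{Q(E)}\leq\mathrm{KL}(P\Vert Q)+\ln2.
\end{equation}

\section{Proofs of complexity theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix a round and a triple $(i,h,f)$, and let $w=f(a^i_h\vert s^i_h)/\pi^i_h(a^i_h\vert s^i_h)-1$. Then $1+w$ is the likelihood ratio of an episode under the modified and current policies. By Lemma~\ref{lem:flood}, $\E[\beta w]=\Delta^i_h(f;\pi)$. Assumption~\ref{as:policy} gives $|\beta w|\leq1/p$ and $\E[(\beta w)^2]\leq1/p$. By Bernstein's inequality,
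\[
\Prob\big(|\hat\Delta^i_h(f)-\Delta^i_h(f;\pi)|>\eps/4\big)\leq2e^{-np\eps^2/40}\leq2e^{-\bar d}.
\]
There are at most $3NH2^d/\eps$ estimates, so all are accurate with probability at least $9/10$. In that case each update raises $J$ by at least $\eps/2$. There are then at most $2/\eps$ updates, and the algorithm returns a policy whose gains are all at most $\eps$. A round uses $n$ episodes and $n+\lceil\log_2(N+1)\rceil\leq2n$ slots, because the largest index can be found one binary digit at a time. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Throughout, $c$ is a sufficiently small universal constant. Put
\[
\rho=80\eps\leq1/8,\qquad D=d/30000.
\]
Let $\mathcal X$ be the local state set and $\Pi$ the class. We identify a rule with its mean action $f:\mathcal X\to[-1,1]$. A \emph{key} is a function $u:\mathcal X\to[-1,1]$, and $\ip fu=|\mathcal X|^{-1}\sum_xf(x)u(x)$. We choose a distribution $\nu$ of keys and two parameters.
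\begin{itemize}
\item For the tabular class, the values $u(x)$ are independent standard normal variables conditioned to lie in $[-1,1]$. We set $\eta=1/60$ and $T_0=\lfloor10^{-8}d\rho^{-2}\min\{d,\rho^{-2}\}\rfloor$.
\item For the parity class, $u=\chi_v$ with $v$ uniform. We set $\eta=2^{-d/3}$ and $T_0=\lfloor2^{1+d/4}\rfloor$.
\end{itemize}
In both cases $\eta\leq1/60$, $T_0\geq1$, and
\begin{equation}\label{eq:goodkey}
\nu\Big(\max_{f\in\Pi}\ip fu<1/5\Big)\leq e^{-d/200}.
\end{equation}
Indeed, the maximum is $1/2$ for parities. For tabular rules it is $\frac1{2d}\sum_x|u(x)|$, where $\E|u(x)|>0.45$, and Hoeffding's inequality applies. We also have
\begin{equation}\label{eq:error}
\ln2+64\rho^2\big(\ln(T_0+2)+2+16\rho^2\eta^2T_0\big)\leq D/480.
\end{equation}
To see this, note that $1024\rho^4\eta^2T_0\leq10^{-8}d$ and $\ln(T_0+2)\leq d$ in both cases, whereas $D/480>6\cdot10^{-8}d$. The other terms are negligible for small $c$.

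\subsubsection*{Step 1: Black-box search fails}
A \emph{black-box search} chooses rules $f_1,\dots,f_{T_0+1}$ adaptively and with arbitrary randomness. After each of the first $T_0$ choices, it observes a fresh sign $\sigma_t$ with mean $4\rho\ip{f_t}u$. It has no other access to $u\sim\nu$. It \emph{succeeds} if $|\ip{f_t}u|>\eta$ for some $t$.

\begin{lemma}\label{lem:blackbox}
Every black-box search succeeds with probability at most $e^{-D}$.
\end{lemma}
\begin{proof}
We may assume that the search is deterministic.

For parities we use the statistical query argument of \cite{blum}. If the observations are replaced by fair signs, each $f_t$ is independent of $u$. Parseval's identity gives $\E\ip{f_t}u^2\leq2^{-d}$, so each rule succeeds with probability at most $2^{-d}/\eta^2=\eta$. Until the first success, the real and fair signs can be coupled to differ with probability at most $2\rho\eta\leq\eta$ per observation. The success probability is therefore at most $(2T_0+1)\eta\leq5\cdot2^{-d/12}\leq e^{-D}$.

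For tabular rules, let $\lambda=4\rho\leq1/2$. A history $\sigma\in\{\pm1\}^t$ has likelihood
\[
P_u(\sigma)=\prod_{s\leq t}\tfrac12\big(1+\sigma_s\lambda\ip{f_s}u\big).
\]
We track the quantity that defines Sibson's information of order two \cite{sibson},
\[
Z_t=\sum_{\sigma\in\{\pm1\}^t}\Big(\int P_u(\sigma)^2\,\nu(du)\Big)^{1/2},\qquad Z_0=1.
\]
Fix $\sigma\in\{\pm1\}^t$. Let $m$ and $v$ be the mean and variance of $\ip{f_{t+1}}u$ under the probability measure proportional to $P_u(\sigma)^2\nu(du)$. The likelihood is a product of positive affine functions on the cube, so it is log-concave. Theorem~\ref{thm:bl} gives $v\leq1/d$. Extending $\sigma$ by one sign multiplies its contribution to $Z_t$ by
\[
\sum_{\pm}\tfrac12\sqrt{(1\pm\lambda m)^2+\lambda^2v}
\leq\sum_\pm\tfrac12\Big(1\pm\lambda m+\frac{\lambda^2v}{2(1\pm\lambda m)}\Big)\leq1+\frac{\lambda^2}d.
\]
Hence $Z_{T_0}\leq e^{\lambda^2T_0/d}$.

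For a complete history $\sigma$, let $E_\sigma$ be the set of keys for which one of its rules succeeds. Hoeffding's inequality gives $\nu(E_\sigma)\leq2(T_0+1)e^{-\eta^2d/2}$. By the Cauchy--Schwarz inequality, the success probability is
\[
\sum_\sigma\int_{E_\sigma}P_u(\sigma)\,\nu(du)\leq Z_{T_0}\max_\sigma\nu(E_\sigma)^{1/2}
\leq\sqrt{2T_0+2}\,\exp\Big(16\cdot10^{-8}d-\frac d{14400}\Big).
\]
This is at most $e^{-D}$, because $\ln(2T_0+2)=O(\ln(d/\eps))$ and $d\geq c^{-1}\ln(1/\eps)$.
\end{proof}

\subsubsection*{Step 2: From learning to black-box search}
Consider the following process between Alice and Bob, whose programs do not depend on $u\sim\nu$. For $t=1,2,\dots$:
\begin{enumerate}
\item Alice's history determines a rule $f_t$. If $|\ip{f_t}u|>\eta$, the process ends, and we say that the event $E$ occurs.
\item Otherwise, Bob may end the process. It also ends if $t=T_0+1$.
\item An episode takes place. Alice observes a fresh uniform $x_t\in\mathcal X$. Using his history and fresh randomness, Bob generates $q_t\in[0,1/2]$ and $G_t\in\{0,1\}$. He then observes a sign $y_t$ with mean
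\begin{equation}\label{eq:channel}
q_t+\rho\,G_tf_t(x_t)u(x_t).
\end{equation}
\item They exchange a bounded number of bits. The number and order of these bits are determined by the bits exchanged earlier.
\end{enumerate}

\begin{lemma}\label{lem:decouple}
Let $\Lambda$ be either the number of exchanged bits or the number of episodes. Then
\[
D\,\Prob(E)\leq64\rho^2\,\E[\Lambda]+D/480.
\]
\end{lemma}
\begin{proof}
First let $\Lambda$ count bits. For each fixed $u$, we simulate the process by a protocol on a source $(X_t,Y_t)_{t\leq T_0}$ with correlation $r=8\rho$. The simulation may depend on $u$. Alice announces the outcome of item~1 with a one-bit flag, and Bob does the same for his decision in item~2. Item~4 is unchanged. For item~3, put
\[
\mu_t=\ip{f_t}u,\qquad\xi_t(x)=\tfrac12\big(f_t(x)u(x)-\mu_t\big).
\]
The function $\xi_t$ has values in $[-1,1]$ and average zero. Alice draws $x_t$ with probabilities $(1+X_t\xi_t(x))/|\mathcal X|$. She also sends a fresh sign $\sigma_t$ with mean $4\rho\mu_t$. Bob generates $(q_t,G_t)$ and draws $y_t$ with mean
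\[
q_t+G_t(Y_t+\sigma_t)/4\in[-1,1].
\]

\emph{The simulation is exact.} Condition on everything generated before episode $t$. The pair $(X_t,Y_t)$ has not been used. Thus $x_t$ is uniform, $\E[X_t\vert x_t]=\xi_t(x_t)$, and
\[
\E[Y_t+\sigma_t\,\vert\,x_t]=8\rho\,\xi_t(x_t)+4\rho\mu_t=4\rho f_t(x_t)u(x_t).
\]
So $y_t$ has the conditional mean \eqref{eq:channel}.

\emph{Without correlation, it is a black-box search.} Run the same protocol on a source with correlation zero, keeping the mean of $\sigma_t$ equal to $4\rho\mu_t$. The sign $X_t$ is now independent of $Y$ and is used only to draw $x_t$. After averaging over $X_t$, the state $x_t$ is uniform and independent of the past, of $Y$ and of $\sigma_t$. Apart from Alice's flag, the key then affects the two programs only through the signs $\sigma_t$. Ignoring her flag, and padding with arbitrary rules after termination, gives a black-box search that succeeds whenever $E$ occurs. By Lemma~\ref{lem:blackbox}, the probability of $E$, averaged over $u$, is at most $e^{-D}$.

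\emph{The transcript carries little information.} Return to $r=8\rho$ and fix $u$. The transcript $W$ consists of the exchanged bits, the signs $\sigma_t$ and the flags. The type of each symbol is determined by the preceding ones. Let $Q$ be the law on transcripts under which bits and signs are fair and each flag is raised with probability $1/(T_0+2)$. Let $\omega$ collect all private randomness except that used for the $\sigma_t$. Then
\[
I(W;X,Y)\leq I(W;X,Y,\omega)\leq\E\ln\frac{P(W\vert X,Y,\omega)}{Q(W)}.
\]
Given $(X,Y,\omega)$ and the preceding symbols, bits and flags are deterministic. Each bit contributes $\ln2\leq1$. There are at most $2(T_0+1)$ flags and at most one is raised, so they contribute at most $\ln(T_0+2)+2$. A sign $\sigma_t$ is sent only if $|\mu_t|\leq\eta$. Its expected contribution is its divergence from a fair sign, which is at most $(4\rho\mu_t)^2\leq16\rho^2\eta^2$. Therefore
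\[
I(W;X,Y)\leq\E[\Lambda\vert u]+\ln(T_0+2)+2+16\rho^2\eta^2T_0.
\]
Apply Theorem~\ref{thm:hlps} and average over $u$. Since $E$ is determined by $W$, inequality \eqref{eq:dpi} for the two laws of $(u,W)$, together with \eqref{eq:error}, proves the claim.

If $\Lambda$ counts episodes, let Alice run both programs and send both flags, while Bob only reveals $Y_t$ in each episode. The argument is unchanged, with these signs in place of the exchanged bits.
\end{proof}

\subsubsection*{Step 3: The hard environments}
Let $n_0=\min\{N/2,1/(4\rho)\}$ and $b_0=\lceil1800\ln(100T/\eps)\rceil$. If $n_0\geq b_0$, set $b=b_0$ and $M=\lfloor n_0/b\rfloor$. Otherwise, set $b=M=1$. In both cases $Mb\leq n_0$, and $Md/\eps^2$ is at least a universal constant times $L$.

Choose $Mb$ agents, called \emph{actors}, and divide them into blocks $\mathcal B_1,\dots,\mathcal B_M$ of size $b$. Give each actor $i$ an independent key $u^i\sim\nu$, fixed for the whole run and unknown to everyone. In each episode, the actors observe independent uniform states $x^i$ and play $a^i\in\{\pm1\}$. The environment draws independent hidden signs $z^i$ with means $a^iu^i(x^i)$. Define
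\[
g_k=\mathbf 1\Big\{\frac1b\sum_{i\in\mathcal B_k}z^i\geq\frac1{15}\Big\},\qquad\Gamma_k=\prod_{j<k}g_j,\qquad\Gamma_1=1.
\]
The environment then draws a sign $y$ with mean
\begin{equation}\label{eq:reward}
\rho\sum_{k=1}^M\Gamma_k\sum_{i\in\mathcal B_k}(1+z^i)\ \in[0,1/2].
\end{equation}
The actors receive reward zero. The other agents, which form at least half of the team, have constant states and irrelevant actions and receive $(1+y)/2$. Under rules $f^i$, the signs $z^i$ are independent with means $\ip{f^i}{u^i}$.

\begin{lemma}\label{lem:optimal}
Suppose that $\max_{f\in\Pi}\ip f{u^i}\geq1/5$ for every actor. Then every $\eps$-locally optimal policy satisfies $\ip{f^i}{u^i}\geq1/10$ for every actor.
\end{lemma}
\begin{proof}
Otherwise, let $\mathcal B_k$ be the first block that contains a violating actor $i$. For $j<k$, Hoeffding's inequality gives $\Prob(g_j=0)\leq e^{-b/1800}\leq\eps/100$. Since $M\leq1/\eps$, we have $\E[\Gamma_k]\geq1/2$.

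Switching actor $i$ to its best rule in $\Pi$ raises $\E[z^i]$ by more than $1/10$. Every term of \eqref{eq:reward} is nondecreasing in $z^i$, and $\Gamma_k$ is independent of $z^i$. Hence $\E[y]$ rises by more than $\rho/20$, and $J$ rises by more than $\rho/80=\eps$. This contradicts local optimality.
\end{proof}

\subsubsection*{Step 4: Every block pays separately}
By averaging, fix all randomness of the protocol so that it succeeds with probability at least $2/3$ over the keys and the environment. Append idle episodes so that there are exactly $T$. Let $f^i_t$ be the rule that actor $i$ uses in episode $t$, as determined by its history, and let $f^i_{T+1}$ be its output.

Call actor $i$ \emph{correlated at time $t$} if $|\ip{f^i_t}{u^i}|>\eta$. Set $\tau_0=1$. Let $\tau_k$ be the first $t\in[\tau_{k-1},T+1]$ such that at least $b/60$ actors of $\mathcal B_k$ have been correlated at some time in $[\tau_{k-1},t]$. If there is none, let $\tau_k=\infty$. \emph{Stage $k$} consists of the episodes $t$ with $\tau_{k-1}\leq t<\tau_k$ and the slots that directly follow them. Let $T_k$ and $C_k$ count its episodes and slots.

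We now modify the environment: during stage $k$, only the first $k$ terms of the outer sum in \eqref{eq:reward} are kept. This changes nothing if $k=M$ or $g_k=0$. In an episode of stage $k<M$, fewer than $b/60$ actors of $\mathcal B_k$ are correlated. Given the keys and the past, the block average of the $z^i$ therefore has mean at most $\eta+1/60\leq1/30$. By Hoeffding's inequality, $g_k=1$ has probability at most $e^{-b/1800}\leq1/(100T)$. The original and modified runs can thus be coupled to agree with probability at least $99/100$. All probabilities below refer to the modified run.

By \eqref{eq:goodkey}, the hypothesis of Lemma~\ref{lem:optimal} fails with probability at most $e^{-d/200}/\eps\leq1/100$. So with probability at least $1/2$, all actors are correlated at time $T+1$, and all $\tau_k$ are finite.

Assume that
\begin{equation}\label{eq:budget}
T\leq MT_0/2.
\end{equation}
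Then at most $M/2$ stages have more than $T_0$ episodes. The events $F_k=\{\tau_k<\infty,\ T_k\leq T_0\}$ therefore satisfy
\begin{equation}\label{eq:short}
\sum_{k=1}^M\Prob(F_k)\geq M/4.
\end{equation}

Fix $k$ and $i\in\mathcal B_k$. On the event $\tau_{k-1}<\infty$, condition on all keys other than $u^i$ and on the histories of all agents and the hub before episode $\tau_{k-1}$. The modified rewards have not involved $u^i$ so far, so $u^i$ still has law $\nu$.

From here on, the run is an instance of the process of Step~2. Alice is actor $i$. Bob runs the hub and all other agents, and he generates their states and hidden signs. He takes $G_t=\Gamma_k$, and he takes $q_t$ to be the modified mean of $y$ with $z^i$ replaced by zero. Averaging over $z^i$ gives exactly \eqref{eq:channel}. He ends the process when the other actors of $\mathcal B_k$ complete the stage, or at time $T+1$. Each slot is an exchange of two bits.

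Let $E_i$ be the event that this process starts and ends with actor $i$ correlated. Lemma~\ref{lem:decouple}, averaged over the conditioning, gives
\[
D\,\Prob(E_i)\leq128\rho^2\min\{\E C_k,\E T_k\}+D/480.
\]
On $F_k$, the event $E_i$ holds for at least $b/60$ actors of $\mathcal B_k$. Averaging over the block yields
\[
\frac D{60}\,\Prob(F_k)\leq128\rho^2\min\{\E C_k,\E T_k\}+\frac D{480}.
\]
The stages are disjoint, so $\sum_kC_k\leq C$ and $\sum_kT_k\leq T$. Summing over $k$ and using \eqref{eq:short}, we obtain
\[
\min\{C,T\}\geq\frac{MD}{480\cdot128\,\rho^2}\geq cL.
\]

It remains to consider the failure of \eqref{eq:budget}. For the tabular class, it gives $T>MT_0/2\geq cL\min\{d,\eps^{-2}\}\geq cL$, which completes the proof of (a). For the parity class, $T\leq2^{d/4}$ implies $2T\leq T_0$ and hence \eqref{eq:budget}, which proves (b). \qed

\section{Algorithm extensions}\label{app:extension}
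\subsection{Proof of Theorem~\ref{thm:extension}}
All three protocols follow the rounds of Algorithm~\ref{alg:main} from a publicly known initial policy, and they stop if their budget is exhausted. The hub draws $\beta_e$ itself, with mean $\bar R$. Announcing a triple $(i,h,f)$, or its absence, takes $O(\bar d)$ slots.

\emph{(a)} The hub computes \eqref{eq:estimate} and announces the update. The analysis of Appendix~\ref{app:upper} applies.

\emph{(b)} For every episode, agent, step and local state $x$, the seed determines an independent action $\alpha(x)\sim\pi^i_h(\cdot\vert x)$. The agent plays $\alpha(s^i_h)$. The hub knows these tables because it knows the current rules. With
\[
w(x)=\frac{f(\alpha(x)\vert x)}{\pi^i_h(\alpha(x)\vert x)}-1,
\]
it estimates $\Delta^i_h(f;\pi)$ by the empirical mean of $\beta\sum_xw(x)$.

The variable $\beta\,\mathbf 1\{s^i_h\neq x\}$ is independent of $\alpha(x)$, and $\E[w(x)]=0$. Hence
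\[
\E\Big[\beta\sum_xw(x)\Big]=\E[\beta\,w(s^i_h)]=\Delta^i_h(f;\pi).
\]
The $w(x)$ are independent and centered, so both the absolute value and the second moment of $\beta\sum_xw(x)$ are at most $S/p$. Appendix~\ref{app:upper} applies with $p/S$ in place of $p$.

\emph{(c)} Call an agent \emph{linked} once it has made an update. Let $\pi^-$ and $\pi^+$ be the joint policies just before and after its first update. They differ only in a rule of this agent, and every agent stores its own part of them. If the estimates were accurate, $J(\pi^+)-J(\pi^-)\geq\eps/2$.

A linked agent can send a bit to the hub without using slots. The others play their stored rules for $2n'$ episodes. The sender plays its part of $\pi^-$ for $n'$ episodes and then its part of $\pi^+$, or it uses the reverse order, according to the bit. The hub compares the two average returns. By Hoeffding's inequality, it errs with probability at most $e^{-n'\eps^2/4}$.

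After the $n$ episodes of a round, the linked agents send their states and actions from those episodes in this way. Let $\ell=\lceil\max_i\log_2|\mathcal S^i\times\mathcal A^i|\rceil+1$. At most $3NnH\ell/\eps$ such bits are sent in total. With $n'=\lceil4\eps^{-2}\ln(30NnH\ell/\eps)\rceil$, decoding errors add at most $1/10$ to the failure probability, and the number of episodes is polynomial.

The hub computes \eqref{eq:estimate} for the linked agents. If an estimate is at least $3\eps/4$, it announces that update. Otherwise, it broadcasts $\beta_1,\dots,\beta_n$, and the round finishes as in Algorithm~\ref{alg:main}. A round of the second kind either ends the algorithm or links a new agent, so there are at most $\min\{N,2/\eps\}+1$ of them. Therefore
\[
C=O\big(\bar d/\eps+\min\{N,1/\eps\}\,n\big)=O\big(\min\{N,1/\eps\}\,\bar d/(p\eps^2)\big),
\]
and the output is $\eps$-locally optimal with probability at least $4/5$. \qed

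\end{document}
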